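# New jamming universality classes in the unsupervised classification of structured data

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperplane gives an admissible classification of unlabeled multiplets of $k$ correlated points if it cuts none of them. The SAT/UNSAT transition of this problem has been expected to lie in the universality class of hard spheres, the only class known for isostatic jamming points with full replica symmetry breaking. In this paper I prove that it does not. For every $k\ge2$ and every nondegenerate correlation matrix, the jamming point is isostatic and replica symmetry is broken infinitely many times, but the gap and force exponents are $\gamma=\theta=0$. The criticality is carried by the labels: the Parisi function diverges as $(1-q)^{-\tau}$, with $\tau=\frac12+\frac1{k+1}$. Each $k$ thus gives a different class, and doublets have $\tau=5/6$. I also prove that this Parisi solution gives the jamming load and the limiting gap distribution of the actual random problem.

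## 1 Introduction

A classification task asks for a function, within a given hypothesis class, that is compatible with a set of examples. When the examples come in groups of correlated points sharing a label, they constrain the classifier even if the labels are unknown, since no group may be split. This model of data structure was studied in [2]. Following Gardner [4], it was recast in [3] as a constraint satisfaction problem (CSP), which has a SAT/UNSAT transition as the number of groups per dimension grows.

For continuous variables such a transition is a jamming point. The densities of small gaps $\mathsf g$ and small forces $\mathsf f$ behave there as $\mathsf g^{-\gamma}$ and $\mathsf f^{\theta}$. Hard spheres in infinite dimension have $\gamma=0.41269$ and $\theta=0.42311$ [5]. The same values were found for the negative perceptron [6], and at margin $-1$ this is now a theorem [10]; see also [9].

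These singularities are known to disappear when the jamming point is replica symmetric [6] or is not isostatic [19]. When it is isostatic and has full replica symmetry breaking (RSB), only the hard-sphere class has been found, and it was conjectured to be general [6, 7]. Franz, Hwang and Urbani [8] asked how many classes can arise under these two conditions. For constraints involving several fields, they proposed a dimensional reduction that leads back to hard spheres.

Pastore [1] derived the multidimensional full RSB equations for unlabeled doublets. From an expansion at the instability line he concluded that their transition lies in a full RSB phase, and he associated it with the same class.

The aim of this paper is to determine the critical properties of that transition. I confirm isostaticity and infinite RSB, and I show that there are infinitely many classes with both properties. In terms of the rescaled Parisi function $y$ and the susceptibility $\lambda$ defined below, the comparison is as follows.

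| | Hard spheres | Multiplets of $k$ points |
|---|---|---|
| Contacts per degree of freedom | $1$ | $1$ |
| $\gamma,\ \theta$ | $0.41269,\ 0.42311$ | $0,\ 0$ |
| $\lambda(q)/\lambda(0)$ as $q\to1$ | $(1-q)^{0.29365}$ | positive limit |
| $y(q)/\lambda(q)$ as $q\to1$ | $(1-q)^{-1}$ | $(1-q)^{-\frac12-\frac1{k+1}}$ |

The mechanism is a balance between two ways in which replicas at overlap $1-t$ can differ.

- A constraint can be a contact in one replica and not in the other. This happens in a layer of width $\sqrt t$, and contributes $t^{3/2}$ to an exact sum rule.
- A multiplet can have different labels in the two replicas. This requires its field to be within $\sqrt t$ of a conical surface, the *kink*. The Parisi drift empties the kink except within a distance $\ell=1/(y\sqrt t)$ of its apex. The contribution is $\ell^2\cdot\sqrt t\,\ell^{k-1}$, with the opposite sign.

Equating the two gives $y\asymp t^{-\tau}$. The dimensional reduction of [8] describes only the first effect.

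I use the control representation of the Parisi equation [14] and its martingale form [17, 10]. The instability of a bounded $y$ at a kink is in the spirit of [15]. The link with finite systems adapts to vector gaps the scheme of [11], which builds on [13, 18]; I claim no novelty for that scheme.

The paper is organized as follows. Sec. 2 introduces the problem and states the results. Sec. 3 collects estimates on the Parisi diffusion. Sec. 4 derives the balance and Sec. 5 the exponents. Sec. 6 contains a discussion. Technical proofs and the thermodynamic limit are in the appendices.

## 2 Synaptic constraints for linear classification of multiplets

Fix $k\ge2$ and a positive definite $k\times k$ correlation matrix $\mathcal R$. Doublets have $k=2$ and $\mathcal R_{12}=\rho\in(-1,1)$. Choose $\nu_1,\dots,\nu_k\in\mathbb R^k$ with $\nu_a\cdot\nu_b=\mathcal R_{ab}$. Let $G_1,\dots,G_p$ be independent $k\times n$ standard Gaussian matrices. The $\mu$th multiplet consists of the points $\xi^\mu_a=G_\mu^T\nu_a$. This is the Gaussian version of the ensemble of [1].

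**Constraint satisfaction problem (unsupervised CSP).** *Find a unit vector $W\in\mathbb R^n$ such that, for each $\mu$, the numbers $W\cdot\xi^\mu_a$ have the same sign. Equivalently,*
$$G_\mu W\in K=\mathcal C\cup(-\mathcal C),\qquad \mathcal C=\{z:\nu_a\cdot z\ge0\ \ \forall a\}.$$

With $d$ the Euclidean distance, I measure violations by the energy density
$$H_n(W)=\frac1n\sum_{\mu\le p}\min\{d(G_\mu W,K)^2,1\}.$$

Let $\mathcal Y$ be the set of nondecreasing, right-continuous, integrable functions $y:[0,1)\to[0,\infty)$, and put $\lambda(q)=1+\int_q^1y$. Let $f$ solve
$$\partial_qf+\tfrac12\left(\Delta f+y(q)|\nabla f|^2\right)=0,\qquad f(1,h)=-\tfrac12d(h,K)^2,\tag{1}$$
and define
$$\alpha[y]=\frac{\int_0^1dq/\lambda(q)}{-2f(0,0)},\qquad \alpha_*=\inf_{y\in\mathcal Y}\alpha[y].\tag{2}$$
This is the jamming limit of the functional in [1], with $y$ standing for $x(q)/(1-q_M)$; compare [7, 12]. The choice $y=0$ gives the replica-symmetric threshold.

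The field of one multiplet is described by the diffusion
$$dX_q=y(q)\nabla f(q,X_q)\,dq+dB_q,\qquad X_0=0.\tag{3}$$
Let $Z_1$ be the point of $K$ nearest to $X_1$. The *label* $\sigma=\pm$, the *gaps* $\mathsf g_a\ge0$ and the *forces* $\mathsf f_a\ge0$ are defined by
$$Z_1\in\sigma\mathcal C,\qquad \mathsf g_a=\sigma\,\nu_a\cdot Z_1,\qquad Z_1-X_1=\sigma\sum_a\mathsf f_a\nu_a .$$

**Theorem 1.** *The infimum in (2) is attained at a unique $y\in\mathcal Y$, with the following properties.*

*(a) As $q\to1$,*
$$y(q)\asymp(1-q)^{-\tau},\qquad \tau=\frac12+\frac1{k+1}.$$
*In particular, $dy$ has infinite support.*

*(b) The solution is isostatic: $\alpha_*\sum_aP(\mathsf g_a=0)=1$.*

*(c) For each $a$, as $s\to0$, $P(0<\mathsf g_a\le s)\asymp s$ and $P(0<\mathsf f_a\le s)\asymp s$. Thus $\gamma=\theta=0$.*

*(d) Two copies of (3) that coincide up to time $q$ and then evolve independently have different labels with probability $\asymp(1-q)^{\frac32-\frac2{k+1}}$.*

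**Theorem 2.** *Let $n\to\infty$ with $p/n\to\alpha$.*

*(a) If $\alpha\le\alpha_*$, then $\min H_n\to0$ in probability. If $\alpha>\alpha_*$, then $\min H_n$ exceeds a positive constant with probability tending to one.*

*(b) Let $\alpha=\alpha_*$, and let $W_n$ be any random unit vectors with $H_n(W_n)\to0$ in probability. Then the empirical law of the $G_\mu W_n$ converges weakly, in probability, to the law of $Z_1$.*

Hence every ground state at jamming has a limiting gap law with one contact per degree of freedom and $\gamma=0$.

## 3 Multidimensional form of the Parisi diffusion

Throughout, $t=1-q$ and $\langle x\rangle=|x|+\sqrt t$. Constants $c$, $C$, and those in $\lesssim$ and $\asymp$, may depend on $k$, $\mathcal R$ and an arbitrarily large exponent $N$, but not on $y$. A random variable is $O(r)$ if each of its $L^N$ norms is $\lesssim r$. Monotonicity of $y$ gives
$$\omega(q):=t\,y(q)/\lambda(q)\le1,\qquad \lambda(q+\varepsilon t)\ge(1-\varepsilon)\lambda(q).$$

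**Kink and edges.** Let $\Pi_\pm$ be the projections on $\pm\mathcal C$, and put $\Gamma(x)=\frac12(|\Pi_+x|^2-|\Pi_-x|^2)$. Then $\sigma=\operatorname{sgn}\Gamma(X_1)$. The kink is the set $\{\Gamma=0\}$.

Both $\mathcal C$ and its dual $\mathcal C^*=\operatorname{cone}(\nu_a)$ are pointed and have interior points. Fix a unit vector $\mathbf e$ interior to $\mathcal C^*$. For $z_\pm\in\pm\mathcal C$,
$$\mathbf e\cdot(z_+-z_-)\gtrsim|z_+|+|z_-|,\qquad |\Pi_+x|+|\Pi_-x|\gtrsim|x|.\tag{4}$$
Since $\nabla\Gamma=\Pi_+-\Pi_-$, the function $\Gamma$ increases along $\mathbf e$ at rate $\gtrsim|x|$. Slicing dyadic shells by lines parallel to $\mathbf e$ gives
$$\operatorname{vol}\{|x|\le s,\ |\Gamma(x)|\le r|x|\}\lesssim r\,s^{k-1}.\tag{5}$$

Write $\Pi_+x-x=\sum_aF_a\nu_a$ and set $w_a(x)=\nu_a\cdot\Pi_+x-F_a$. The two terms are nonnegative and their product is zero. The map $w$ is piecewise linear and bi-Lipschitz. The variables $\mathsf g_a$ and $\mathsf f_a$ are the positive and negative parts of $w_a(\sigma X_1)$. I call the sets $\{w_a(\pm x)=0\}$ the *edges*.

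**Martingales.** Put $u=\nabla f$, $Z(q,x)=x+\lambda u$ and $A=-\lambda\nabla^2f$. A subscript $q$ denotes evaluation at $(q,X_q)$. As recalled in App. A, $A\preceq I$, $Z_q\to Z_1$, and
$$du_q=-\lambda^{-1}A_q\,dB_q,\qquad dZ_q=(I-A_q)\,dB_q.\tag{6}$$
Moreover,
$$f(q,h)=\sup\left\{-\frac{|E\zeta-h|^2}{2\lambda(q)}-\frac12E\int_q^1\frac{|\Theta_s-I|^2}{\lambda(s)}ds\right\},\tag{7}$$
where the supremum runs over $K$-valued variables $\zeta=E\zeta+\int_q^1\Theta\,dB$ and matrices carry the Frobenius norm.

Superscripts $\pm$ denote the same objects with $K$ replaced by $\pm\mathcal C$. Then $f^\pm\le f$, $f^-(q,h)=f^+(q,-h)$, and $f^\pm$ is concave. Let $P$ and $P^\pm$ be the laws of the corresponding diffusions, and $P^0$ the law of Brownian motion.

In Lemmas 1–3 all processes start from $(q,x)$. I write
$$\pi_\pm(q,x)=P(\sigma=\pm),\qquad v=\pi_+\pi_-,\qquad Y^\pm(q,x)=Z^\pm\cdot(Z^\pm-x).$$
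The following four lemmas hold for every $y\in\mathcal Y$. They are proved in App. B.

**Lemma 1.** *One has $\pi_\pm\le e^{-y(q)(f-f^\pm)}$ and $e^{y(q)f}\ge P^0(X_1\in K)$. As measures on paths,*
$$P(\,\cdot\,;\sigma=\pm)\le P^\pm,\qquad P\ge P^0(\,\cdot\,;X_1\in K).$$

**Lemma 2.** *One has $Z^\pm\in\pm\mathcal C$ and $|Z^\pm-\Pi_\pm x|^2\le Y^\pm\lesssim t$. If $x\in\mathcal C$ and $\nu_1\cdot x\le\sqrt t/2$, then $Y^+\gtrsim t$. Under $P^\pm$, $\sup_s|Z^\pm_s-Z^\pm_q|=O(\sqrt t)$. Under $P^\pm$ and $P$, $\sup_s|X_s|\le|x|+O(\sqrt t)$. In particular $|Z(q,x)|\lesssim\langle x\rangle$.*

**Lemma 3.** *(a) $P(\sigma=-\operatorname{sgn}\Gamma(x))\lesssim(\sqrt t\,\langle x\rangle/|\Gamma(x)|)^N$.*

*(b) For $0<\varepsilon\le\varepsilon_0$, a small constant, and $\ell=\sqrt{t/\varepsilon}/\omega(q)$,*
$$E\,v_{q+\varepsilon t}\lesssim(1+|x|/\ell)^{-N}.$$

**Lemma 4.** *Let $X_0=0$.*

*(a) There is $\delta\in(0,1/2]$ such that $P(|X_q|\le s)\lesssim s^{1+\delta}$ for all $s\ge\sqrt t$.*

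*(b) For $q\in[1/2,1]$, the density of $X_q$ is at most $C(1+|x|)^{-N}$, where here $C$ may depend on an upper bound for $\lambda(0)$.*

## 4 The full RSB solution and its stability

In this section $y$ minimizes (2), either on $\mathcal Y$ or under a constraint $y\le M$. Constrained minimizers exist by compactness in $L^1$, and no constant will depend on $M$. Put $\alpha=\alpha[y]\le\alpha[0]$. A *support point* is a point of the support of $dy$ in $[0,1)$, where $dy$ includes an atom $y(0)$ at $0$.

### 4.1 Stationarity and a sum rule

Define
$$\Lambda(q)=\int_0^q\lambda^{-2},\qquad D(q)=\alpha E|u_q|^2-\Lambda(q).$$
Then $-\lambda^2D'=1-\alpha E|A_q|^2$ is the replicon eigenvalue of [1].

**Lemma 5.** *At a support point $q$, $D(q)=0$ and $\int_q^{q'}D\le0$ for all $q'>q$. With $c_0=D(1)\ge0$,*
$$\alpha E[Z_q\cdot u_q]=\lambda(q)D(q)-c_0\,q\qquad\text{for all }q.\tag{8}$$
*In the unconstrained case, $c_0=0$ and $\int_q^1D\ge0$ for all $q$.*

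*Proof.* The functional $\mathcal P=\frac12\int\lambda^{-1}+\alpha f(0,0)$ is nonnegative on the admissible set and vanishes at $y$. Its first variation is $\frac12\int D\,\delta y=\frac12\int\mathcal G\,d(\delta y)$, where $\mathcal G(q)=\int_q^1D$. Mass of $dy$ can be moved or deleted, so every support point minimizes $\mathcal G$ on $[0,1]$. Together with $D(0)=0$, which holds by symmetry, this gives the first assertions. Without the constraint, mass can also be added, so $\min\mathcal G=0$.

Next, $-2f(0,0)=E|u_1|^2+\int yE|u|^2$ and $\int\lambda^{-1}=\Lambda(1)+\int y\Lambda$. So $\mathcal P=0$ reads $D(1)=-\int\mathcal G\,dy$. This is nonnegative, and it is zero in the unconstrained case.

Itô's formula gives
$$\frac d{dq}E[X\cdot u]=yE|u|^2+E\Delta f,\qquad \frac d{dq}E\Delta f=-y\frac d{dq}E|u|^2 .$$
Also $(\lambda\Lambda)''=-\Lambda\,dy$ as measures. Hence $\alpha E[X\cdot u]+\lambda\Lambda$ has second derivative $D\,dy=0$, and it vanishes at $q=0$. It is therefore linear, which is (8) for some constant $c_0$. Since $K$ is a cone, $Z_1\cdot u_1=0$, and so $c_0=D(1)$. ∎

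### 4.2 Edges against the kink

I split the left side of (8) into an edge term and a kink term:
$$S(q)=E\,Y^\sigma(q,X_q),\qquad T(q)=E\big[v_q|X_q|^2\big].$$

**Lemma 6.** *For $t$ below a constant, and for $q'\in[q,1)$,*
$$S(q)\gtrsim t^{3/2},\qquad T(q')\le4T(q)+o(t^{3/2}),\tag{9}$$
$$\tfrac12S(q)-CT(q)\le\lambda(q)E[Z_q\cdot u_q]\le2S(q)-cT(q).\tag{10}$$

*Proof.* Under $P^0$, the event $\{X_q\in\mathcal C,\ \nu_1\cdot X_q\le\sqrt t/2,\ X_1\in\mathcal C\}$ has probability $\gtrsim\sqrt t$. Lemmas 1 and 2 then give the bound on $S$.

Lemma 4(a) gives $E[t^2\langle X_q\rangle^{-2}]=o(t^{3/2})$. Given $X_q=x$, Lemma 2 gives $E[|X_{q'}|^2;|X_{q'}|>2|x|]\lesssim t^2\langle x\rangle^{-2}$. Since $v_q$ is a supermartingale, the bound on $T$ follows.

By Lemma 1, $P(\,\cdot\,;\sigma=\pm)$ has a density $\chi_\pm\in[0,1]$ with respect to $P^\pm$. Hence
$$Z=\pi_+Z^++\pi_-Z^-+\sum_\pm E^\pm[\chi_\pm(Z_1^\pm-Z^\pm)].$$
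Each increment $Z_1^\pm-Z^\pm$ has mean zero, so $\chi_\pm$ may be replaced by $\chi_\pm-1$. Applying Hölder's inequality to the better of the two choices,
$$|Z-\pi_+Z^+-\pi_-Z^-|\lesssim\sqrt t\,v^{3/4}.\tag{11}$$
It follows that
$$\lambda Z\cdot u=\pi_+Y^++\pi_-Y^--v|Z^+-Z^-|^2+O(\langle x\rangle\sqrt t\,v^{3/4}).$$
By (4) and Lemma 2, $|Z^+-Z^-|\asymp|x|$ for $|x|\ge C\sqrt t$. By Young's inequality, the error is at most $c'v\langle x\rangle^2+C_{c'}t^2\langle x\rangle^{-2}$ for any $c'>0$. Taking expectations and absorbing $o(t^{3/2})$ into $S$ gives (10). ∎

The next lemma says that the kink cannot be emptied right after a support point.

**Lemma 7.** *Let $L\ge1$ and $\varepsilon_1\le1/2$. Let $q$ be a support point, with $t$ small in terms of $L$. Suppose that $S(q)\le LS(q')$ for all $q'\in[q,q+\varepsilon_1t]$. Put $\varepsilon=c\varepsilon_1/L$ and $\ell=\sqrt{t/\varepsilon}/\omega(q)$. Then*
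$$E\left[\langle X_q\rangle^2v_q^{1/4}(1+|X_q|/\ell)^{-N}\right]\ge c_L\,t^{3/2}.\tag{12}$$

*Proof.* By (8),
$$\Xi:=\lambda^2D/\alpha=\lambda E[Z\cdot u]+\kappa,\qquad \kappa(q')=c_0q'\lambda(q')/\alpha .$$
On $[q,q+t/2]$ one has $\kappa(q')\ge\kappa(q)/2$. Put $\Sigma=S(q)+\kappa(q)$.

Since $\Xi(q)=0$, (10) gives $T(q)\lesssim\Sigma$. By (9) and (10), $\Xi\ge-C_1\Sigma$ on $[q,q+\varepsilon t]$.

Suppose that $T(q+\varepsilon t)\le c_L'\Sigma$ with $c_L'$ small. Then (9) and (10) give $\Xi\ge\Sigma/(4L)$ on $[q+\varepsilon t,q+\varepsilon_1t]$. Therefore
$$\int_q^{q+\varepsilon_1t}\frac{\Xi}{\lambda^2}\ge\frac{t\,\Sigma}{\lambda(q)^2}\left(\frac{\varepsilon_1-\varepsilon}{4L}-4C_1\varepsilon\right)>0,$$
which contradicts Lemma 5. So $T(q+\varepsilon t)\gtrsim c_L't^{3/2}$.

Finally, condition on $X_q=x$. By Cauchy–Schwarz, the contribution to $T(q+\varepsilon t)$ is $\lesssim\langle x\rangle^2(Ev_{q+\varepsilon t})^{1/2}$. The last expectation is bounded both by $v(q,x)$ and by Lemma 3(b). This gives (12). ∎

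### 4.3 Exclusion of the hard-sphere scaling

**Proposition 8.** *$\lambda(0)\le C$.*

*Proof.* I first verify the hypothesis of Lemma 7 with $L=16$ and $\varepsilon_1=m^{-4}$, where $m=\log(1/t)$.

Let $H(s,x)$ be either $\nu_a\cdot Z^+$, or $\lambda(q)$ times the $a$th coordinate of $u^+$ in the basis $(\nu_a)$. Then $H\ge0$, and $H(s,X_s)$ is a $P^+$-martingale. Moreover $|\nabla H|\le C$ for $s\le q+3t/4$.

For $s\le q+t/2$, the Bismut–Elworthy–Li formula [20] reads
$$\nabla H(s,x)=E^+[H(s+t/4,X_{s+t/4})\,\mathcal N],\qquad \mathcal N=\frac4t\int_s^{s+t/4}J^T\,dB,$$
where $J$ is the derivative of the flow. Concavity of $f^+$ gives $\|J\|\le1$, so $\sqrt t\,\mathcal N$ is sub-Gaussian. Splitting the expectation at $|\mathcal N|=m/\sqrt t$ gives
$$|\nabla H|\le2m\,t^{-1/2}(H+t^{10}).$$

Over a time $\varepsilon_1t$, the process $\log(H+t^{10})$ therefore has drift and quadratic variation at most $4/m^2$ in size. It falls by more than $\log2$ with probability at most $e^{-cm^2}$. Now $Y^+(q',\cdot)$ equals $\lambda(q')/\lambda(q)$ times a sum of $k$ products of two such functions. Outside an event of $P^+$-probability $Ce^{-cm^2}$, it follows that
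$$Y^+(q',X_{q'})\ge\tfrac18Y^+(q,x)-Ct^{10}\langle x\rangle .$$
By Lemma 1 the same holds under $P$ on $\{\sigma=+\}$, and symmetrically on $\{\sigma=-\}$. Hence $S(q')\ge S(q)/8-o(t^{3/2})\ge S(q)/16$.

By Lemma 4(a), the left side of (12) is $\lesssim\ell^{3+\delta}$. Thus $\ell\gtrsim t^{3/(6+2\delta)}$. This gives $\omega(q)\le t^{\delta/8}\le1/2$ at all support points with $t\le t_0$, for a small constant $t_0$.

Let $q_0=1-t_0$. Let $q_1$ be the first support point in $[q_0,1)$, or $1$ if there is none. Comparing any $q\ge q_1$ with the last support point before it gives $y/\lambda\le2t^{\delta/8-1}$. So $\log\lambda(q_1)=\int_{q_1}^1y/\lambda\le C$.

On $[q_0,q_1)$ the function $y$ is constant. If it is positive, Lemma 1 gives $f(0,0)\ge E^0f(q_0,X_{q_0})\ge-C/y(q_0)$. Therefore
$$\log\frac{\lambda(q_0)}{\lambda(q_1)}\le y(q_0)\int_0^1\lambda^{-1}=-2\alpha\,y(q_0)f(0,0)\le C.$$
Finally, $\lambda(0)\le\lambda(q_0)/t_0$ by concavity. ∎

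## 5 Critical exponents

From now on $\lambda\asymp1$, and Lemma 4(b) holds with uniform constants.

### 5.1 Upper bound on the Parisi function, and existence

Under $P^+$, the quantity $\nu_a\cdot Z^+$ and the $a$th coordinate of $u^+$ are nonnegative martingales. Their increments up to time $1$ are $O(\sqrt t)$, and their product vanishes at time $1$.

Suppose $|w_a(x)|=r\sqrt t$ with $r$ large. By Lemma 2, one of the two martingales starts at a value of order $r\sqrt t$, and the other at $O(\sqrt t)$. The first ends at zero with probability $\lesssim r^{-N}$, and the second ends at a nonzero value only in that case. So the second starts at a value $\lesssim\sqrt t\,r^{-N}$. Consequently
$$Y^+(q,x)\lesssim t\sum_a(1+|w_a(x)|/\sqrt t)^{-N}.$$
With Lemma 4(b) and (9), this gives
$$S(q)\asymp t^{3/2}.\tag{13}$$

Lemma 7 now applies with a constant $L$ and $\varepsilon_1=1/2$. By Lemma 3(a) and (5),
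$$\int_{|x|\le s}v(q,x)^{1/4}dx\lesssim\sqrt t\,s^{k-1}\qquad(s\ge\sqrt t).\tag{14}$$
Thus (12) gives $t^{3/2}\lesssim\sqrt t\,\ell^{k+1}$, where $\ell\asymp1/(y(q)\sqrt t)$. This means
$$y(q)\lesssim t^{-\tau}\tag{15}$$
at support points close to $1$. It then holds everywhere, because $y$ is constant between support points and $y(q)\le\lambda(0)/t$.

The bound (15) is uniform in $M$, and $\tau<1$. So a subsequence of the constrained minimizers converges in $L^1$. Since $\alpha[\cdot]$ is continuous and bounded functions are dense in $\mathcal Y$, the limit minimizes (2). Uniqueness is proved in App. C. In the rest of this section $y$ is that minimizer.

### 5.2 Lower bound and label exponent

By Lemma 5, (10) and (13), $\int_q^1T\lesssim t^{5/2}$. Together with (9), this gives
$$T(q)\lesssim t^{3/2}.\tag{16}$$

I now show that a weak drift leaves too much mass on the kink. Suppose $y(1-t/2)\le\eta t^{-\tau}$. Combining this with (15) and rescaling $1-r$ by $t$ gives
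$$\int_0^q\frac{y(r)\,dr}{\sqrt{q-r}}+\Big(\int_0^{1-t/2}y^2\Big)^{1/2}\le j(\eta)\,t^{-1/(k+1)}.$$
Here $j$ is bounded and $j(\eta)\to0$ as $\eta\to0$, by dominated convergence, since $\tau>1/2$.

Put $s=bt^{1/(k+1)}$, where $b\,j(\eta)$ is below a small constant. I claim that, for $t$ small in terms of $b$,
$$P\big(|X_q|\ge cs,\ v_q\ge\tfrac3{16}\big)\gtrsim\sqrt t\,s^{k-1},\tag{17}$$
with constants independent of $b$ and $\eta$.

First, $X_q$ has density $\gtrsim1$ on $\{|x|\le s\}$. To see this, apply Jensen's inequality to the Girsanov factor under the Brownian bridge from $(0,0)$ to $(q,x)$. At time $r$, the $L^2$ norm of $u$ is $\lesssim s+\sqrt{1-r}$, and that of the bridge drift is $\lesssim(q-r)^{-1/2}$. The mean exponent is thus at least
$$-C\int_0^q\frac{y(r)(s+\sqrt{1-r})}{\sqrt{q-r}}\,dr-C\int_0^qy(r)^2(s^2+1-r)\,dr\ge-C'.$$

Second, start the process from $(q,x)$ with $|x|\le s$. By Girsanov's theorem and Pinsker's inequality, $X_{1-t/2}$ is within $Cb\,j(\eta)$ of $N(x,\frac t2I)$ in total variation. So $\pi_+(q,\cdot)$ varies by at most $1/8$ over distances $c\sqrt t$.

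Consider the segments $x_\perp+[-s/2,s/2]\mathbf e$, with $x_\perp\perp\mathbf e$ and $cs\le|x_\perp|\le2cs$. For $c$ small, $\Gamma$ has opposite signs and size of order $s^2$ at the two ends. By Lemma 3(a), $\pi_+$ passes from near $0$ to near $1$. Each segment therefore contains an interval of length $\gtrsim\sqrt t$ on which $\frac14\le\pi_+\le\frac34$. This proves (17).

By (17), $T(q)\gtrsim b^{k+1}t^{3/2}$. If $\liminf t^\tau y(1-t/2)$ were zero, $b$ could be taken arbitrarily large, contradicting (16). This proves Theorem 1(a).

The probability in Theorem 1(d) is $2Ev_q$. Its lower bound is (17), with $\eta$ the constant allowed by (15) and $b$ small. For the upper bound, Lemma 3(b) and (14) give $Ev_{q+\varepsilon_0t}\lesssim\sqrt t\,\ell^{k-1}$, and now $\ell\asymp t^{1/(k+1)}$.

### 5.3 Isostaticity, gaps and forces

Under $P^+$ started from $(q,x)$, (6) gives
$$X_1=x+u^+(q,x)\int_q^1y+(B_1-B_q)+o(\sqrt t).\tag{18}$$
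If $\Gamma(x)\ge c$ and $x$ is bounded, Lemmas 1 and 3(a) show that $P$ and $P^+$ differ by $o(1)$ in total variation.

By (8), (10), (13) and (16), $D(q)=O(t^{3/2})$ and $D(1)=0$. Hence
$$\alpha_*E|u_1-u_q|^2=\Lambda(1)-\Lambda(q)-D(q)=t+o(t).$$
By (11) and (16), replacing $u_q$ by $u^\sigma(q,X_q)$ makes an error $o(\sqrt t)$ in $L^2$. By Lemma 1, $U=(u_1-u^\sigma(q,X_q))/\sqrt t$ is bounded in every $L^N$.

Take $x$ off the kink and the edges, say with $\Gamma(x)>0$. Near $x$, the map $I-\Pi_+$ is an orthogonal projection of rank $\#\{a:w_a(x)<0\}$. By (18), $U$ is asymptotically a standard Gaussian vector in a space of that dimension. Since $X_q\to X_1$ and $X_1$ has a density, $E|U|^2\to\sum_aP(\mathsf g_a=0)$. This proves Theorem 1(b).

The upper bounds in (c) follow from Lemma 4(b), because $w$ is bi-Lipschitz. The lower bound for gaps follows from $P\ge P^0(\,\cdot\,;X_1\in K)$.

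For forces, take $t=s^2$, and fix a closed $(k-1)$-dimensional ball in the relative interior of the $a$th facet of $\mathcal C$. By the same inequality, with probability $\gtrsim s$ the point $X_q$ lies in $\mathcal C$ within distance $s$ of this ball. There $u^+=O(s)$ and $w_a(x)=\nu_a\cdot x$. So (18) gives $\sigma=+$ and $-s<w_a(X_1)<0$ with conditional probability bounded below. This completes the proof of Theorem 1.

## 6 Discussion and outlooks

In this paper I determined the critical behavior of the unsupervised classification of multiplets. The jamming point is isostatic. It is also marginal, since by Lemma 5 the replicon has zero weighted mean between any two support points. These two properties therefore do not imply the hard-sphere exponents, and the question in [8] has the answer "infinitely many", with the classes distinguished by $\tau$.

The reason is geometric. For fixed labels the constraints are convex and homogeneous, and the replicon is asymptotically saturated by the contacts alone. Label changes must then be rare enough not to destabilize it. They survive only on multiplets whose $k$ points all lie close to the hyperplane, which is why $k$ enters the exponent.

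Some limits of the results should be stated.

- Theorem 2 locates the load at which the ground-state energy density leaves zero. I have not converted vanishing energy density into exact solutions.
- At finite $n$ I identify the jamming load and the gap law. The statements about $y$, forces and labels concern the unique Parisi minimizer. I have not derived them as limits of finite-$n$ observables.
- The support of $dy$ meets every interval $[1-Ct,1-t]$ with $t$ small. I have not shown that it contains an interval.

Two extensions seem natural. The formal limit $k\to\infty$ gives $\tau=1/2$, which I expect for the margin problem of [1]. The semi-supervised problem of [1] has the same edges and the same kink, so I expect any positive density of unlabeled multiplets to place it in the class found here.

## Appendix A. Parisi equation

Consider terminal data $g(h)=\sup_{z\in K'}[\psi(z)-|z-h|^2/2]$, where $K'\in\{K,\pm\mathcal C\}$ and $\psi$ is bounded and Lipschitz. Only App. D needs $\psi\ne0$.

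For step functions $y$, the Cole–Hopf transformation solves (1). For a control $\mathsf v$ of finite cost, put $X^{\mathsf v}_s=h+B_s-B_q+\int_q^sy\mathsf v$. Itô's formula gives
$$E\Big[g(X_1^{\mathsf v})-\tfrac12\int_q^1y|\mathsf v|^2\Big]=f(q,h)-\tfrac12E\int_q^1y\,|\mathsf v-\nabla f(s,X^{\mathsf v}_s)|^2ds.\tag{19}$$

Given $\zeta$ as in (7), take $\mathsf v_s=(E\zeta-h)/\lambda(q)+\int_q^s\lambda^{-1}(\Theta-I)\,dB$. Then $\zeta=X_1^{\mathsf v}+\mathsf v_1$, and
$$E\Big[|\mathsf v_1|^2+\int y|\mathsf v|^2\Big]=\frac{|E\zeta-h|^2}{\lambda(q)}+E\int\frac{|\Theta-I|^2}{\lambda}.$$
The optimal control is a martingale, so it has this form. This proves (7), with the extra term $E\psi(\zeta)$. By scaling, (7) also holds on any time interval for the terminal datum $-d^2/(2\chi)$, with $\lambda=\chi+\int y$.

By (7), $\Psi=\lambda f+|h|^2/2$ is convex, with at most quadratic growth. Hence $A\preceq I$ and $|\nabla f|\le C(1+|h|)$, where $C$ depends on $\lambda(0)$ and $\psi$. For $K'=\pm\mathcal C$ and $\psi=0$, the left side of (19) is jointly concave in $(h,\mathsf v)$, so $f^\pm$ is concave.

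The difference of two solutions solves a linear equation. The Feynman–Kac formula then gives $|f_y-f_{\tilde y}|\le C(1+|h|^2)\|y-\tilde y\|_1$, and the first variation $\delta f(0,0)=\frac12\int E|u|^2\delta y$. Duhamel's formula bounds all space derivatives polynomially on compact subintervals of $[0,1)$. All these facts therefore extend to $y\in\mathcal Y$ by approximation, and (6) is Itô's formula.

The divergence of the drift is at least $-ky$. By the maximum principle for the Fokker–Planck equation, bounded densities stay bounded up to time $1$. So $X_1$ has a density and avoids the kink, and $Z_q=\nabla\Psi(q,X_q)\to Z_1$.

Finally, let $f_1,f_2$ solve the differential equation in (1), with diffusion laws $P_1,P_2$. Put $R_s=(f_1-f_2)(s,X_s)$. Under $P_1$,
$$dR=\tfrac12y|u_1-u_2|^2ds+(u_1-u_2)\cdot dB,\tag{20}$$
where in this formula $u_i=\nabla f_i$. On paths up to time $s<1$, Girsanov's theorem gives
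$$\frac{dP_1}{dP_2}=\exp\Big(y(s)R_s-y(q)R_q-\int_{(q,s]}R\,dy\Big).\tag{21}$$

## Appendix B. Estimates on the diffusion

### B.1 Proof of Lemma 1

Let $R^\pm=f-f^\pm\ge0$. By (20) and monotonicity of $y$, $e^{-y(q)R^\pm_s}$ is a bounded $P$-supermartingale on $[q,1]$. It ends at $1$ when $\sigma=\pm$, which gives the bound on $\pi_\pm$. Similarly, $e^{y(q)f(s,X_s)}$ is a $P^0$-supermartingale that ends at $1$ on $\{X_1\in K\}$.

By (21), up to time $s$ one has $dP/dP^\pm\le e^{y(s)R_s^\pm}$ and $dP/dP^0\ge e^{y(s)f(s,X_s)}$. Combine these with the first two bounds at time $s$, and let $s\to1$. ∎

### B.2 Proof of Lemma 2

Work under $P^+$ and omit the superscript. Here $0\preceq A\preceq I$. The martingales $Z$ and $u$ end in $\mathcal C$ and $\mathcal C^*$, so they stay in these cones. Expanding $|Z-\Pi_+x|^2$ then shows that it is at most $Y$.

By Itô's formula and $Z_1\cdot u_1=0$,
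$$Y=\lambda(q)\,E\int_q^1\frac{\operatorname{Tr}(A-A^2)}\lambda,\qquad \frac d{ds}E\operatorname{Tr}A=-\frac y\lambda E\operatorname{Tr}(A-A^2).$$
Let $\bar q$ be the time at which $\lambda(\bar q)=\lambda(q)/2$, or $1$ if there is none. In the first case $y(\bar q)\ge\lambda(q)/(2t)$. The integral over $[q,\bar q]$ is $\lesssim t/\lambda(q)$. By the second identity, the rest is at most $k/y(\bar q)$. Hence $Y\lesssim t$.

Now let $x\in\mathcal C$ and $r=\lambda(q)|u(q,x)|$, so that $r^2\le Y$. Since $\mathcal C^*$ is pointed, the maximal inequality gives $\sup_s|u_s|\le C|u_q|$ with probability at least $0.9$. On this event,
$$|Z_1-x-(B_1-B_q)|=\Big|u_1+\int yu\Big|\le Cr.$$
But $\nu_1\cdot Z_1\ge0$, while $\nu_1\cdot(B_1-B_q)\le-\sqrt t$ with probability greater than $0.15$. Hence $\nu_1\cdot x+Cr\ge\sqrt t$, which gives the lower bound on $Y$.

The bound on the increments of $Z$ follows from (6). By concavity,
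$$h\cdot y\nabla f(s,h)\le y|h||\nabla f(s,0)|\lesssim|h|/\sqrt{1-s}.$$
Itô's formula for $(|X|^2+t)^{1/2}$ now bounds $\sup|X_s|$. Lemma 1 transfers this bound to $P$. ∎

### B.3 Proof of Lemma 3

(a) By symmetry, assume $\Gamma=\Gamma(x)\ge C\sqrt t\langle x\rangle$ with $C$ large; for smaller $|\Gamma|$ the bound is trivial. The difference $f^+-f^-$ vanishes at the origin and has gradient $(\nabla\Gamma+O(\sqrt t))/\lambda$. Hence $R^-_q\ge\Gamma/(2\lambda(q))$.

By (20), $R^-$ has nonnegative drift. Its martingale part on $[q,\bar q]$ is $O(\sqrt t\langle x\rangle/\lambda(q))$. So $R^-_{\bar q}\ge\Gamma/(4\lambda(q))$ outside an event of the stated probability. If $\bar q=1$, this forces $\sigma=+$. Otherwise Lemma 1 bounds the conditional probability of $\sigma=-$ by $e^{-\Gamma/(8t)}$.

(b) Put $\bar y=y(q)$. By (20) and the parallelogram identity,
$$\exp\Big(-\frac{\bar y}2(R^+_s+R^-_s)+\frac{\bar y^2}8\int_q^s|u^+-u^-|^2\Big)$$
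is a supermartingale starting at a value at most $1$. By Lemma 1, $v_s\le e^{-\bar y(R_s^++R_s^-)/2}$.

We may assume $|x|\ge C\sqrt t$. On $[q,q+\varepsilon t]$ the drift of $X$ is $\lesssim(|X|+\sqrt t)/t$. For $\varepsilon_0$ small, $|X_s|\ge|x|/2$ on this interval, except with probability $\lesssim(\sqrt t/|x|)^N$. In that case (4) gives $|u^+-u^-|\gtrsim|x|/\lambda(q)$. Hence
$$Ev_{q+\varepsilon t}\lesssim e^{-c|x|^2/\ell^2}+(\sqrt t/|x|)^N,$$
and $\ell\ge\sqrt t$. ∎

### B.4 Proof of Lemma 4

(a) I first show that, for $q\ge1/2$ and every fixed $b$,
$$P(|X_q|\le b\sqrt t)\le C_b\,t^{(1+\delta)/2}.\tag{22}$$
This is clear if $\bar y=y(q)$ is zero, so assume $\bar y>0$.

Within distance $\sqrt t$ of any of its points, $K$ contains a ball of radius $c\sqrt t$. Lemma 1 therefore gives $f(q,h)\ge-(C+d(h,K)^2/t)/\bar y$. Put $\tilde\lambda(r)=\bar yt/2+\int_r^qy$. For $r\le q$, $f(r,h)+C/\bar y$ is then at least the supremum (7) on $[r,q]$, with $\tilde\lambda$ in place of $\lambda$.

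Choose the first coordinate axis inside $\mathcal C$. Write $h=(h_1,h_\perp)$, $\beta=B_q-B_r$ and $\Delta=q-r$. Use the trial variable
$$\zeta_1=h_1+\beta_1,\qquad \zeta_i=c\min\{|\zeta_1|,\sqrt\Delta\}\sin(\beta_i/\sqrt\Delta)\quad(i\ge2).$$
For small $c$ it lies in $K$, and $E\zeta=(h_1,0)$. Also $E\min\{|\zeta_1|/\sqrt\Delta,1\}\ge1/2$. The Clark–Ocone formula gives
$$E|\Theta_s-I|^2\le E|\nabla_\beta\zeta-I|^2\le(k-1)(1-ce^{-1/2}+2c^2)\le k-1-2\delta$$
for some $\delta\in(0,1/2]$. Consequently
$$f(r,h)\ge\varphi(r,h)+\delta\int_r^q\tilde\lambda^{-1}-\frac C{\bar y},\qquad \varphi=-\frac{|h_\perp|^2}{2\tilde\lambda(r)}-\frac{k-1}2\int_r^q\tilde\lambda^{-1}.$$

The function $\varphi$ solves the differential equation in (1). Put $\vartheta=\tilde\lambda(q)/\tilde\lambda(0)$, and note that $\int_{[0,q]}dy(r)\int_r^q\tilde\lambda^{-1}=-\log\vartheta$. By (21), up to time $q$,
$$dP/dP^\varphi\le C\vartheta^\delta e^{|X_q|^2/t}.$$
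Under $P^\varphi$, the coordinates of $X_q$ are independent centered Gaussians. The first has variance $q$, and the others have variance at least $q\vartheta^2$. The probability in (22) is thus at most $C_b\sqrt t\,\vartheta^\delta\min\{1,\sqrt t/\vartheta\}$. This proves (22).

To reach larger radii, let $\mathcal M(s)=P(|Z_1|\le s)$. By Lemma 2,
$$P(|X_q|\le s)\le2\mathcal M(Cs)\qquad(s\ge\sqrt t).\tag{23}$$
Conversely, take $t=s^2\le1/2$ and condition on $X_q=x$. By (4), either $|\Pi_+x|\ge c|x|$ or $\Gamma(x)\le-c^2|x|^2$. In both cases $P(\sigma=+,|Z_1|\le s)\lesssim(s/|x|)^3$: by Lemmas 1 and 2 in the first, and by Lemma 3(a) in the second. The same holds for $\sigma=-$. With (22) and (23), for any $b\ge1$,
$$\mathcal M(s)\le C_bs^{1+\delta}+C\sum_{j\ge0}(2^jb)^{-3}\mathcal M(C2^jbs).$$
For $b$ large, this bounds $\sup_{s\ge s_0}\mathcal M(s)/s^{1+\delta}$ uniformly in $s_0>0$. Now (23) gives (a).

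(b) Use (21) with $f_2=0$, together with $0\le-f\le C(1+|h|^2)$. At a small fixed time, this bounds the density by $Ce^{-|x|^2}$. Afterwards, $(1+|x|^2)^{-N}\exp(C\int_0^q(1+y))$ is a supersolution of the Fokker–Planck equation, because $-\Delta f\le k$ and $|\nabla f|\le C(1+|x|)$. ∎

## Appendix C. Uniqueness

Let $y_0$ and $y_1$ be minimizers. The harmonic mean of $\lambda_0$ and $\lambda_1$ is concave and nonincreasing, so it comes from an element of $\mathcal Y$. By (7), $\mathcal P$ is a supremum of linear functions of $1/\lambda$. A variable $\zeta$ that is optimal for the harmonic mean is therefore optimal for both $\lambda_0$ and $\lambda_1$. By (19), the two diffusions driven by the same $B$ have the same martingale $Z$. By (6), they also have the same $\Theta=I-A=\nabla^2\Psi$.

The matrix $\Theta$ is positive definite. Indeed, its drift is $(y/\lambda)(\Theta-\Theta^2)$. If $\Theta(q,x)z=0$ for some $z\ne0$, Gronwall's lemma gives $\Theta z=0$ along the whole path. Then $z\cdot Z_1$ is constant, which contradicts Lemma 1.

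By (7), $\Psi\ge c|h|^2-C$. So each $\nabla\Psi_i(q,\cdot)$ is a diffeomorphism of $\mathbb R^k$. The odd map $(\nabla\Psi_1)^{-1}\circ\nabla\Psi_0$ sends the first diffusion to the second. Its derivative is $I$ almost everywhere, so it is the identity.

The two diffusions thus coincide, and so do their drifts $(y_i/\lambda_i)(Z-X)$. By (11) and Lemmas 2 and 3(a), $Z(q,x)\ne x$ for $x$ far from both $K$ and the kink. Hence $y_0/\lambda_0=y_1/\lambda_1$, and $y_0=y_1$. ∎

## Appendix D. Thermodynamic limit

This appendix proves Theorem 2. Here $\langle\cdot\rangle$ is a Gibbs average, $\mathcal Z$ is a partition function, and $dW$ is the uniform probability on the sphere. For a distribution function $m$ on $[0,1]$, let $V_\phi(m)$ be the value at $(0,0)$ of the solution of (1) with coefficient $m$ and terminal datum $\phi$.

Add to the Hamiltonian the perturbation $s_n\sum_j2^{-j}\theta_jg_j(W)$. Here $s_n=n^{2/5}$, and the $g_j$ are independent centered Gaussian fields with covariances $(W\cdot W')^j$. This changes $E\log\mathcal Z$ by $O(s_n^2)$. I use two standard facts [16, Chs. 2–3]; see also [11, Secs. 2–3].

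**(F1)** If $E\langle|g_j-E\langle g_j\rangle|\rangle=o(s_n)$ for every $j$, with each $\theta_j$ bounded away from zero, then every limit of the overlap array satisfies the Ghirlanda–Guerra identities. If $\operatorname{Var}\log\mathcal Z=O(n)$, this hypothesis holds on average over independent uniform $\theta_j\in[1,2]$.

**(F2)** Such a limit has nonnegative overlaps, is determined by the distribution function $m$ of one overlap, and is a limit of Ruelle cascades. Consequently, for a fresh Gaussian matrix $G$ with a fixed number of rows and bounded continuous $\phi$,
$$E\log\langle e^{\phi(GW)}\rangle\to V_\phi(m).$$

By truncation and Jensen's inequality, (F2) extends to continuous $\phi\le0$ of quadratic growth.

### D.1 Lower bound

Let $\alpha=a/b\le\alpha_*$ be rational, and take $\phi=-\beta d(\cdot,K)^2/2$. Write $\Phi(n,p)=E\log\mathcal Z_{n,p}$, averaged also over $\theta$. The Poincaré inequality gives $\operatorname{Var}\log\mathcal Z=O(n)$.

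For a final size $n_0$, use the strength $s_{n_0}$ throughout, and telescope along the steps
$$(n-b,p)\to(n,p)\to(n,p+a),\qquad \epsilon n_0\le n\le n_0 .$$
The initial value is at least $-C\beta\epsilon n_0$, by Jensen's inequality.

Write $W=(\sqrt{1-|z|^2/n}\,W',z/\sqrt n)$ with $z\in\mathbb R^b$. Let $\mathcal Z(z)$ be the partition function of the slice with given $z$. The function $\phi+\beta|h|^2/2$ is convex, and $\phi(rh)\ge\phi(h)$ for $0\le r\le1$. Jensen's inequality under the Gibbs measure of the slice $z=0$ therefore gives
$$E\log\mathcal Z(z)\ge\Phi(n-b,p)-\big(\tfrac12k\alpha\beta+o(1)\big)|z|^2.$$
The $o(1)$ accounts for the change $O(s_{n_0}^2|z|^2/n)$ in the covariance of the perturbation. Integrate over $z$ with weight $e^{-\beta|z|^2/2}$ and apply Jensen's inequality again:
$$\Phi(n,p)-\Phi(n-b,p)\ge-E\log\langle e^{-\beta|z|^2/2}\rangle-\tfrac b2\big(\log(1+\beta)+k\alpha\big)-o(1).$$

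By rotation invariance, $z$ may be replaced by $\sqrt n$ times the projection of $W$ on an independent uniform $b$-frame. This is asymptotically a fresh Gaussian field. Along any subsequence on which the overlap array converges, (F1) and (F2) evaluate both increments with the same $m$. Put $y=\beta m$. Then
$$-E\log\langle e^{-\beta|z|^2/2}\rangle\to\frac{b\beta}2\int\lambda^{-1},\qquad \Phi(n,p+a)-\Phi(n,p)\to a\beta f(0,0).$$
The sum of these limits is nonnegative, because $\alpha\le\alpha_*\le\alpha[y]$.

Summing the steps and letting $\epsilon\to0$ gives
$$\liminf\Phi(n,\alpha n)/n\ge-\tfrac12\big(\log(1+\beta)+k\alpha\big).$$
On the other hand, $\Phi(n,\alpha n)\le-\frac12\beta nE\min H_n+o(n)$. Letting $\beta\to\infty$ gives $E\min H_n\to0$. One constraint changes $H_n$ by at most $1/n$, so this extends to all $\alpha\le\alpha_*$.

### D.2 Upper bound

Let $\phi$ be bounded and Lipschitz. Let $m$ have atoms at $0=q_0<\dots<q_r<1$, with $r\ge1$. Denote their masses by $\mathsf w_l=m_{l+1}-m_l>0$, where $m_0=0$ and $m_{r+1}=1$. Put $\lambda_l=\int_{q_l}^1m$ and
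$$2\mathcal S=\log\lambda_r+\sum_{l=1}^rm_l^{-1}\log(\lambda_{l-1}/\lambda_l).$$
I claim that
$$\limsup\frac1nE\log\int e^{\sum_\mu\phi(G_\mu W)}dW\le\alpha V_\phi(m)+\mathcal S.\tag{24}$$

Take a Poisson number of patterns, with mean $an$. Adjoin the leaves $\gamma$ of a Ruelle cascade with parameters $m_1,\dots,m_r$. Add a field $\sqrt n\,g(\gamma)\cdot W$, where $g$ has independent coordinates of covariance $h_{\gamma\wedge\gamma'}$ and $0=h_0\le\dots\le h_r$. Let $\Phi(a,h,\theta)=n^{-1}E\log\mathcal Z-h_r/2$.

*The case $a=0$, $\theta=0$.* Define $b_0=1/\lambda_0$ and $b_l=b_{l-1}+m_l(h_l-h_{l-1})$. Compare the spherical integral with a Gaussian integral of variance $1/b_r$, restricted to radii at least $\sqrt n$. The cascade recursion then gives
$$2\Phi(0,h,0)\le b_r-1-\log b_r+\sum_{l=1}^r\frac1{m_l}\log\frac{b_l}{b_{l-1}}-h_r+O\Big(\frac{\log(nb_r)}n\Big).$$
Add $\sum\mathsf w_lh_lq_l-2\mathcal S$, and put $z_l=b_l\lambda_l$, so that $z_0=1$. For $l\ge1$, the coefficient of $\log z_l$ is $1/m_l-1/m_{l+1}>0$. If every $\log z_l$ is replaced by $z_l-1$, the main terms cancel. This follows by summation by parts from $\lambda_l=1-m_lq_l-\sum_{j\ge l}\mathsf w_jq_j$. Hence
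$$\Phi(0,h,0)+\tfrac12\sum\mathsf w_lh_lq_l\le\mathcal S-c\,(z_r-1-\log z_r)+O\Big(\frac{\log(nb_r)}n\Big).\tag{25}$$

*The contact point.* Fix $\epsilon>0$. Over $a\in[0,\alpha]$, all $h$, and $\theta\in[0,2]^{\mathbb N}$, maximize
$$\Phi(a,h,\theta)+\tfrac12\sum\mathsf w_lh_lq_l-a\,(V_\phi(m)+\epsilon)-\sum_j2^{-j}(\theta_j-1)^2 .$$
By (25), a maximizer exists and its $h$ stays bounded. Also $\theta_j\to1$, and $\operatorname{Var}\log\mathcal Z=O(n)$.

Maximality bounds the second-order increments of the convex function $\theta_j\mapsto\Phi$. It follows that the thermal fluctuation of $g_j$ is $O(\sqrt n/s_n)$. Difference quotients of $\log\mathcal Z$ with step $n^{-1/4}$ show that the disorder fluctuation of $\langle g_j\rangle$ is $O(n^{3/4}/s_n)$. Both are $o(s_n)$, so (F1) applies at the maximizer.

Pass to a subsequence. Let $Q$ be the quantile function of the limiting overlap law $m'$, and $Q_*$ that of $m$. Increasing all $h_l$ with $l\ge j\ge1$ gives, by maximality,
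$$E\langle W\cdot W'\,1\{\gamma\wedge\gamma'\ge j\}\rangle\ge\sum_{l\ge j}\mathsf w_lq_l.$$
By invariance of the cascade, the event $\{\gamma\wedge\gamma'\ge j\}$ has probability $1-m_j$. Hence $\int_z^1Q\ge\int_z^1Q_*$ at $z=m_j$. This also holds at $z=0$, since $Q\ge0$ and $q_0=0$. By concavity of the left side, it holds for all $z$.

A change $\delta Q$ of the quantile changes $V_\phi$ by $-\frac12\int\delta Q(z)\,E|u_{Q(z)}|^2dz$. The weight here is nonnegative and nondecreasing in $z$. Linear interpolation between step approximations therefore gives $V_\phi(m')\le V_\phi(m)$.

If the maximizer had $a>0$, then $E\log\langle e^{\phi(GW)}\rangle=\partial_a\Phi\ge V_\phi(m)+\epsilon$, contradicting (F2). So $a=0$ for large $n$. Comparing the maximum with the point $a=\alpha$, $h=0$, $\theta_j=1$, and using (25), proves (24).

### D.3 Zero temperature

Let $y$ be a positive step function. Apply (24) to $\beta\phi$, with $m=y/\beta$ on $[0,1-1/\beta)$ and $m=1$ afterwards. Restrict the integral to a cap of radius $1/\beta$ around a maximizer, and let $\beta\to\infty$. Laplace's method on the last time interval gives
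$$\limsup\frac1nE\max_W\sum_\mu\phi(G_\mu W)\le\frac12\int\lambda^{-1}+\alpha f^\phi(0,0),\tag{26}$$
where $f^\phi$ has terminal datum $\sup_z[\phi(z)-|z-h|^2/2]$. The normalized maximum concentrates, by the Gaussian Poincaré inequality.

Take $\phi=-M\min\{d(\cdot,K)^2,1\}+\epsilon\psi$, with $\psi$ bounded and Lipschitz. As $M\to\infty$, $f^\phi(0,0)$ decreases to $f_\epsilon(0,0)$, where $f_\epsilon$ has terminal datum
$$g_\epsilon(h)=\sup_{z\in K}[\epsilon\psi(z)-|z-h|^2/2].$$
For $\alpha>\alpha_*$ and $\epsilon=0$, the right side of (26) is negative for suitable $y$ and $M$. This completes the proof of Theorem 2(a).

Now let $\alpha=\alpha_*$ and $H_n(W_n)\to0$. Let the step functions converge to the minimizer of (2). For $\epsilon>0$, (26) gives, in probability,
$$\limsup\frac1p\sum_\mu\psi(G_\mu W_n)\le\frac{f_\epsilon(0,0)-f(0,0)}\epsilon .$$
Let $X^\epsilon$ and $u^\epsilon$ be the optimal process and control for $g_\epsilon$. By (19),
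$$f_\epsilon(0,0)-f(0,0)=E(g_\epsilon-g_0)(X_1^\epsilon)-\tfrac12E\int y\,|u^\epsilon-\nabla f(q,X_q^\epsilon)|^2dq .$$
Since $|g_\epsilon-g_0|\le\epsilon\|\psi\|_\infty$, the last term is $O(\epsilon)$. Girsanov's theorem on $[0,q]$ and Cauchy–Schwarz on $[q,1]$ then show that $X_1^\epsilon\to X_1$ in law.

Moreover, $(g_\epsilon-g_0)(h)\le\epsilon\psi(z_\epsilon(h))$, where $z_\epsilon(h)$ is a maximizer in $g_\epsilon$. Off the kink, $z_\epsilon(h)$ converges locally uniformly to the nearest point of $K$. Letting $\epsilon\to0$ gives
$$\limsup\frac1p\sum_\mu\psi(G_\mu W_n)\le E\psi(Z_1).$$
Applying this to $\psi$ and $-\psi$ proves Theorem 2(b). ∎
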